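# Diversity and the price of item fairness with many user types

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteeing utility to every item in a recommendation system is costly for users. Greenwood, Chiniah and Garg proved that this cost falls as a population becomes more balanced, for two user types with mirror-image utilities and a maximal item guarantee. We extend their theorem in two directions, keeping their single-item, shared-utility model.

(a) Under the maximal guarantee, we prove monotonicity for any number of types with *commensurate* preferences: users who strictly prefer one item to another do so by the same ratio. This class contains the mirror-image case and all like/dislike populations with a common dislike value. Every individual user can be made weakly better off, in the sense of stochastic dominance.

(b) For any $K$ types that are symmetric under a group of item relabelings, and a guarantee set at a fraction $\gamma$ of the maximum, the balanced population has the lowest cost up to a factor $\gamma/(1-(1-\gamma)^{1/K})$. This factor is optimal for every $K$ and $\gamma$. It follows from a sharp lower bound that holds for all positive utility matrices.

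## 1 Introduction

A platform that shows each user their favorite item may leave other items with no audience. It can correct this by guaranteeing some utility to every item, but some users must then see items they like less. The loss to the worst-off user is the *price of item fairness*.

Greenwood, Chiniah and Garg [1] showed that diverse preferences reduce this price. Their diversity theorem [1, Section 4] concerns what we call the *mirror model*. A fraction $\alpha$ of users has utilities $v_1>\dots>v_n>0$, and the remaining users have the reversed vector. When items receive the largest possible guarantee, the price decreases as $\alpha$ approaches $1/2$. The proof solves the optimization problem in closed form, and the authors ask about more types and about preferences that are not opposite.

*Does diversity still help when there are many types? Does it help each user, or only the worst-off one? What remains true when the item guarantee is less than maximal?* Our contributions are as follows.

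**Monotonicity for many types.** Under the maximal guarantee, mixing a population with relabeled copies of itself never raises the price, provided the mixture has commensurate preferences (Theorem 1). There is in fact an item-optimal policy under which no user loses from the mixing. The theorem of [1] is a special case.

**A sharp bound at every fairness level.** For every positive utility matrix, we bound the price from below in terms of the guarantee level, the number of types and one explicit statistic of the matrix. The bound is the best possible in these three parameters (Theorem 2). For any symmetric set of types, it shows that the balanced population is optimal at the maximal guarantee, and gives the exact worst-case factor at every other level (Theorem 3).

**Limits of monotonicity.** Neither hypothesis of the first result can be dropped. Without commensurability, the price can rise from nearly $0$ to nearly $1$ as two symmetric types become more balanced. For every guarantee level strictly between zero and the maximum, monotonicity fails already in the mirror model.

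## 2 Formal model

We use the model of [1], allowing users to carry masses.

**Users, items, and utilities.** There are $n\ge2$ items. A population $P$ is a finite list of users $i$, each with a mass $\alpha_i>0$ and a utility vector $w_i\in\mathbb R^n_{>0}$. A policy $\rho$ gives each user a probability distribution $\rho_i$ over items. With $\mu_j=\sum_i\alpha_iw_{ij}$, the normalized user and item utilities are
$$U_i(\rho)=\frac{\sum_j\rho_{ij}w_{ij}}{\max_jw_{ij}},\qquad I_j(\rho)=\frac{\sum_i\alpha_i\rho_{ij}w_{ij}}{\mu_j}.$$

**Price of fairness.** Let $\lambda(P)=\max_\rho\min_jI_j(\rho)$, and call the maximizers *item-optimal*. Uniform recommendations show that $\lambda\ge1/n$. For $\gamma\in(0,1]$, define
$$\pi_\gamma(P)=1-\max\Big\{\min_iU_i(\rho):\ I_j(\rho)\ge\gamma\lambda(P)\text{ for all }j\Big\}.$$
The price of fairness in [1] is $\pi_1$.

Users with the same vector have the same *type*. As observed in [1], averaging the lotteries within a type preserves every $I_j$ and does not lower $\min_iU_i$. Hence $\lambda$ and $\pi_\gamma$ depend only on the distribution of types, and we may merge or split users.

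**Diversity.** A *relabeling* permutes the items in all utility vectors at once. It changes neither $\lambda$ nor $\pi_\gamma$. A population is a *diversification* of $P$ if its type distribution is a convex combination of relabelings of that of $P$.

A finite set $W$ of types is *symmetric* if some group of relabelings preserves $W$ and acts transitively on it. We identify a population on $W$ with its distribution $\alpha$, omitting types of mass zero. The *balanced* population $u$ is the uniform distribution. The mirror model is symmetric, and there diversification includes every move of $\alpha$ toward $1/2$.

**Comparing policies.** A policy $\rho'$ *dominates* $\rho$ if, for every user $i$ and threshold $x$,
$$\sum_{j:\,w_{ij}\ge x}\rho'_{ij}\ \ge\sum_{j:\,w_{ij}\ge x}\rho_{ij}.$$
This implies $U_i(\rho')\ge U_i(\rho)$ for all $i$.

## 3 Theoretical framework

Diversity gives the platform better matches, but it also raises $\lambda$ and so tightens the constraint. We must show that the higher guarantee can be met without taking anything from users. We begin with a standard dual description of the constraint.

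**Lemma 1.** *For every population,*
$$\lambda=\min_{c\ge0,\ c\ne0}\ \frac{\sum_i\alpha_i\max_jc_jw_{ij}}{\sum_jc_j\mu_j}.\tag{1}$$
*Fix a minimizer $c$, and put $M_i=\max_jc_jw_{ij}$ and $T_i=\{j:c_jw_{ij}=M_i\}$. Every item lies in some $T_i$, and all $c_j$ are positive. A policy is item-optimal if and only if each $\rho_i$ is supported on $T_i$ and $I_j(\rho)=\lambda$ for all $j$.*

**Definition.** A set of types is *commensurate* if, for any two of its vectors $a,b$ and any items $j,l$,
$$a_j>a_l\ \text{ and }\ b_j>b_l\quad\Longrightarrow\quad a_j/a_l=b_j/b_l.$$
A population is commensurate if its set of types is.

The following families are commensurate. The last three allow arbitrarily many types.

- *Opposite rankings.* There are two types, one nonincreasing and one nondecreasing in $j$, with arbitrary values. They share no strict preference.
- *Likes and dislikes.* All utilities lie in $\{g,1\}$ for one $g\in(0,1)$. The liked sets are arbitrary and may overlap.
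- *Communities.* There are disjoint item sets $J_1,\dots,J_K$. Type $k$ has a baseline value $g_k$ outside $J_k$ and arbitrary larger values inside it. Only type $k$ can strictly prefer an item of $J_k$ to another item.
- *Circular preferences.* Users and items lie on a circle, and $w_{ij}=g^{d(i,j)}$, where $g\in(0,1)$ and $d$ is clockwise distance. Anyone who prefers $j$ to $l$ does so by the ratio $g^{-d(j,l)}$.

Commensurability is exactly the condition under which item utilities can always be raised to the optimum at no cost to any user.

**Proposition 1.** *For a set $W$ of types, the following are equivalent.*

*(i) $W$ is commensurate.*

*(ii) In every population with types in $W$, every policy with $I_j\le\lambda$ for all $j$ is dominated by an item-optimal policy.*

Both results are proved in Appendix A.

## 4 User preference diversity under maximal item fairness

Some condition on preferences is needed for monotonicity, even with two symmetric types.

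**Example 1.** Let $n\ge5$, let $a=(1,\varepsilon,1,\dots,1,\varepsilon^2,\varepsilon^2)$, and let $b$ be its reverse. Give the two types masses $t$ and $1$. As $\varepsilon\to0$, the prices are as follows (Appendix D).

| $t$ | $\varepsilon^3$ | $\varepsilon/n$ | $1$ |
|---|---|---|---|
| $\pi_1$ | $\frac3n+o(1)$ | at least $1-\frac1{n-2}-o(1)$ | $\frac1{n-2}+o(1)$ |

For large $n$, the price moves from nearly $0$ to nearly $1$ and back as the population becomes balanced. $\square$

This cannot happen with commensurate preferences.

**Theorem 1.** *Let a commensurate population $Q$ be partitioned into groups $P_1,\dots,P_r$ with $\lambda(P_s)\le\lambda(Q)$ for all $s$. This inequality is automatic if all $\lambda(P_s)$ are equal. Choose an item-optimal policy for each group separately. Then some item-optimal policy for $Q$ dominates their union.*

*In particular, if $Q$ is commensurate and is a diversification of $P$, then $\pi_1(Q)\le\pi_1(P)$.*

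Since no user loses, the conclusion extends to other measures of user fairness. For any concave nondecreasing $f$, the best mass-weighted average of $f(U_i)$ over item-optimal policies weakly increases under a commensurate diversification. Concavity ensures that merging users of one type does no harm. The choice $f=\log$ gives Nash welfare.

**Corollary 1.** *Let $W$ be symmetric and commensurate.*

*(a) For every distribution $\alpha$ on $W$, the price $\pi_1((1-t)\alpha+tu)$ is nonincreasing in $t\in[0,1]$.*

*(b) If every permutation of $W$ is induced by a relabeling, then $\pi_1$ is Schur-convex in $\alpha$.*

*(c) In the mirror model, $\pi_1$ is strictly decreasing on $(0,1/2]$ and strictly increasing on $[1/2,1)$.*

Part (c) recovers the theorem of [1]. Part (b) applies, for example, to any number of communities with a common value profile.

*Proof sketch.* Under the union of the groups' policies, each item's utility is an average of the numbers $\lambda(P_s)$. Proposition 1 raises all item utilities to $\lambda(Q)$ without harming a user. The full proofs are in Appendix B.

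## 5 User preference diversity under partial item fairness

We now allow arbitrary preferences and any $\gamma$. Dividing $w_i$ by its largest entry and multiplying $\alpha_i$ by that entry changes no normalized utility. After this step, merge equal vectors and rescale the masses. We obtain $K$ types with $\max_jw_{kj}=1$ and $\sum_k\alpha_k=1$. Define
$$h_j=\max_kw_{kj},\qquad S=\max_k\sum_jw_{kj},\qquad R=\sum_j\mu_j\Big(\frac1{h_j}-1\Big),\qquad\delta=\frac R{S+R}.$$
We call $\delta\in[0,1)$ the *deficit*. It vanishes exactly when every item is a favorite of some type.

For $\delta\in(0,1)$, the function
$$F(p)=\frac{(1-p/\delta)^K}{(1-p)^{K-1}}=\Big(1-\frac p\delta\Big)\Big(\frac{1-p/\delta}{1-p}\Big)^{K-1}$$
decreases strictly from $1$ to $0$ on $[0,\delta]$. Let $\varphi_K(\gamma,\delta)$ be the solution of $F(p)=1-\gamma$ in this interval, and put $\varphi_K(\gamma,0)=0$.

**Theorem 2.** *(a) Every population with $K$ normalized types and deficit $\delta$ satisfies, for all $\gamma\in(0,1]$,*
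$$\pi_\gamma\ \ge\ \varphi_K(\gamma,\delta)\ \ge\ \delta\big(1-(1-\gamma)^{1/K}\big).$$

*(b) For every $K\ge2$ and $\gamma,\delta\in(0,1)$, there is a sequence of populations on symmetric sets of $K$ types whose deficits tend to $\delta$ and whose prices $\pi_\gamma$ tend to $\varphi_K(\gamma,\delta)$.*

For symmetric types, the deficit is the price of the balanced population at $\gamma=1$. This turns Theorem 2 into a statement about diversity.

**Theorem 3.** *Let $W$ be any symmetric set of $K$ types, let $\delta$ be the deficit of its balanced population $u$, and let $\gamma\in(0,1]$. Then $\pi_\gamma(u)=\gamma\delta$, and every distribution $\alpha$ on $W$ satisfies*
$$\pi_\gamma(u)\le C_K(\gamma)\,\pi_\gamma(\alpha),\qquad C_K(\gamma)=\frac{\gamma}{1-(1-\gamma)^{1/K}}.$$
*For each $K$ and $\gamma$, no smaller constant holds for all such $W$. For $K=2$, the constant $1+\sqrt{1-\gamma}$ is optimal even within the mirror model.*

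Since $C_K(1)=1$, balance minimizes the price under the maximal guarantee for every symmetric set of types, commensurate or not. As $\gamma\to0$, the constant tends to $K$. The last assertion shows that the theorem of [1] does not extend unchanged to any $\gamma\in(0,1)$.

*Proof sketch.* Guaranteeing each item a level $\tau$ costs the average user at least $\tau R$. A low price therefore requires $\tau=\gamma\lambda$ to be small. However, if all users are well served while $\tau$ is small, the items could have received much more, which forces $\gamma$ to be small. Lemma 2 quantifies this. The extremal populations have types whose masses lie on $K$ widely separated scales. The full proofs are in Appendix C.

## 6 Related work

The closest work is [1], from which we take the model and the question. That paper also proves that item-optimal policies equalize item utilities. A reproducibility study [2] revisits its findings. Seputis, Timans and Verma [3] find experimentally that exposure guarantees become costly when users receive several items, and explain this informally through preference diversity. We know of no earlier extension of the diversity theorem beyond the mirror model.

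Wang and Joachims [4] exhibit conflicts between user and item fairness in rankings, and Chen et al. [5] study the cost of both to platform revenue. The price of fairness of Bertsimas, Farias and Trichakis [6], for which Cao, Ding and Granot [7] give tight bounds, measures lost total utility. Our bounds concern the worst-off user and compare different populations.

Several of our tools are classical. Lemma 1 is a finite version of the minimax approach to optimal partitions of Legut and Wilczyński [8], with items as the agents who divide the users. Proposition 1 uses augmenting paths in the spirit of Mendelsohn and Dulmage [9]. Matching structure also underlies the study of like/dislike preferences by Bogomolnaia and Moulin [10]. The step specific to our setting is that, under commensurability, a shortest augmenting path moves no user to a worse item.

## 7 Discussion

Greenwood et al. advise imposing item fairness on a whole market instead of on its sub-markets. Theorem 1 gives conditions under which every user can agree to this. Theorem 3 adds a caution. When the guarantee is a fraction of the optimum, diversity can raise the guarantee enough to increase the price, and for the balanced population $C_K(\gamma)$ is the exact worst-case size of this effect.

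**Limitations.** All results assume one recommended item per user, known and shared utilities, and max-min item fairness. Commensurability is necessary for the property in Proposition 1, but we do not claim that it is necessary for monotonicity of the price. For $\gamma<1$, we compare each population with the balanced one, and not two unbalanced populations with each other.

## References

[1] S. Greenwood, S. Chiniah, N. Garg. User-item fairness tradeoffs in recommendations. NeurIPS, 2024. arXiv:2412.04466.

[2] Honig et al. A reproducibility study of "User-item fairness tradeoffs in recommendations". *Transactions on Machine Learning Research*, 2025.

[3] D. Seputis, A. Timans, R. Verma. Equity by design? On the trade-offs in fairness-driven recommendation in heterogeneous two-sided markets. arXiv:2602.10739.

[4] L. Wang, T. Joachims. User fairness, item fairness, and diversity for rankings in two-sided markets. arXiv:2010.01470.

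[5] Q. Chen, J. C. N. Liang, N. Golrezaei, D. Bouneffouf. Interpolating item and user fairness in multi-sided recommendations. arXiv:2306.10050.

[6] D. Bertsimas, V. Farias, N. Trichakis. The price of fairness. *Operations Research* 59, 2011.

[7] Y. Cao, Y. Ding, D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339.

[8] J. Legut, M. Wilczyński. Optimal partitioning of a measurable space. *Proc. Amer. Math. Soc.* 104, 1988, 262–264.

[9] N. S. Mendelsohn, A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.* 10, 1958.

[10] A. Bogomolnaia, H. Moulin. Random matching under dichotomous preferences. *Econometrica* 72, 2004.

## A Proofs of Section 3 results

**Proof of Lemma 1.** By the minimax theorem, with $\xi$ ranging over probability vectors,
$$\lambda=\min_\xi\max_\rho\sum_j\xi_jI_j(\rho)=\min_\xi\sum_i\alpha_i\max_j\frac{\xi_jw_{ij}}{\mu_j}.$$
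Substituting $c_j=\xi_j/\mu_j$ gives (1). For a minimizer $c$ and an item-optimal $\rho$,
$$\lambda\sum_jc_j\mu_j\le\sum_jc_j\mu_jI_j(\rho)=\sum_i\alpha_i\sum_j\rho_{ij}c_jw_{ij}\le\sum_i\alpha_iM_i=\lambda\sum_jc_j\mu_j.$$
Equality in the second inequality means that $\rho_i$ is supported on $T_i$. Since $\lambda>0$, each item is recommended to someone. It therefore lies in some $T_i$, and $c_j=M_i/w_{ij}>0$. Equality in the first inequality now gives $I_j=\lambda$ for all $j$. The converse is immediate. $\square$

We record two consequences. First, the definition of $T_i$ gives
$$l\in T_i,\ \ j\in T_{i'}\quad\Longrightarrow\quad\frac{w_{ij}}{w_{il}}\le\frac{c_l}{c_j}\le\frac{w_{i'j}}{w_{i'l}}.\tag{2}$$
Second, call $q_{ij}=\alpha_iw_{ij}/\mu_j$ the *share* of user $i$ in item $j$. Then $I_j=\sum_iq_{ij}\rho_{ij}$, and for every $\xi\ge0$,
$$\lambda\sum_j\xi_j\le\sum_i\max_j\xi_jq_{ij}.\tag{3}$$

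**Proof of Proposition 1, (i) ⇒ (ii).** Fix $c,M_i,T_i$ as in Lemma 1.

*Part 1: an exchange property.* If $w_{ij}>w_{il}$ in (2), both users strictly prefer $j$ to $l$. Commensurability makes both inequalities equalities. Thus
$$l\in T_i,\ \ j\in T_{i'},\ \ w_{ij}>w_{il}\quad\Longrightarrow\quad j\in T_i\ \text{ and }\ l\in T_{i'}.\tag{4}$$

*Part 2: an extremal policy.* Define the load and capacity of item $j$ by
$$L_j(\rho')=\sum_{i:\,j\in T_i}\alpha_iM_i\rho'_{ij},\qquad D_j=\lambda c_j\mu_j.$$
We have $L_j(\rho')\le c_j\mu_jI_j(\rho')$, with equality if every $\rho'_i$ is supported on $T_i$. Also $\sum_jD_j=\sum_i\alpha_iM_i$.

Let $\rho$ satisfy $I_j(\rho)\le\lambda$ for all $j$. The policies that dominate $\rho$ and satisfy $L_j\le D_j$ for all $j$ form a compact set containing $\rho$. Choose $\rho'$ in this set to maximize $\sum_jL_j$.

If every $\rho'_i$ is supported on $T_i$, then $\sum_jL_j=\sum_jD_j$. Hence $L_j=D_j$ and $I_j(\rho')=\lambda$ for all $j$, as required. Suppose instead that $\rho'_{i_0j_0}>0$ for some $j_0\notin T_{i_0}$.

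*Part 3: an augmenting path exists.* Draw an arc $i\to j$ whenever $j\in T_i$, and an arc $j\to i$ whenever $j\in T_i$ and $\rho'_{ij}>0$. Let $X$ and $Y$ be the users and items reachable from $i_0$, with $i_0\in X$. All load on $Y$ comes from $X$, and $i_0$ has positive probability outside $T_{i_0}$. Therefore
$$\sum_{j\in Y}L_j(\rho')<\sum_{i\in X}\alpha_iM_i.$$
Any item-optimal policy has loads $D_j$ and recommends only items of $Y$ to users in $X$. So $\sum_{i\in X}\alpha_iM_i\le\sum_{j\in Y}D_j$, and some item in $Y$ is below capacity. Take a shortest path to the set of such items,
$$i_0\to j_1\to i_1\to\dots\to i_{r-1}\to j_r.$$

*Part 4: augmenting harms no user.* For each $s=0,\dots,r-1$, move probability $\varepsilon/(\alpha_{i_s}M_{i_s})$ of user $i_s$ from $j_s$ to $j_{s+1}$. The load of $j_r$ rises by $\varepsilon$, and all other loads are unchanged. For small $\varepsilon>0$, the result is a policy that respects the capacities.

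Suppose that some $i_s$ strictly prefers $j_s$ to $j_{s+1}$, and recall that $j_{s+1}\in T_{i_s}$.

- If $s=0$, choose $i'$ with $j_0\in T_{i'}$. Then (4) gives $j_0\in T_{i_0}$, a contradiction.
- If $s\ge1$, apply (4) with $i'=i_{s-1}$. It gives $j_{s+1}\in T_{i_{s-1}}$, so the path can be shortened, a contradiction.

The new policy therefore dominates $\rho'$, and hence $\rho$, and has a larger total load. This contradicts the choice of $\rho'$. $\square$

**Proof of Proposition 1, (ii) ⇒ (i).** Suppose that $a,b\in W$ satisfy $a_j/a_l>b_j/b_l>1$. Choose $\theta$ strictly between $a_l/b_l$ and $a_j/b_j$ and different from every ratio $a_m/b_m$. The set $J=\{m:a_m/b_m>\theta\}$ contains $j$ but not $l$. By the intermediate value theorem, some $t>0$ satisfies
$$\sum_{m\in J}\Big(1+\frac{b_m}{ta_m}\Big)=\sum_{m\notin J}\Big(1+\frac{ta_m}{b_m}\Big)=:H.$$
Give $a$ and $b$ masses $t$ and $1$. Recommend $J$ to $a$ and its complement to $b$, with probabilities equal to the summands divided by $H$. Every item has utility $1/H$.

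For $c_m=\min(\theta/a_m,1/b_m)$, the maximizers of $c_ma_m$ form $J$, and those of $c_mb_m$ form its complement. The ratio in (1) at this $c$ is therefore $1/H$. So $\lambda=1/H$, and Lemma 1 shows that our policy is the only item-optimal one.

Now move a small probability $\varepsilon$ of $b$ from $l$ to $j$, and probability $\varepsilon b_j/(ta_j)$ of $a$ from $j$ to $l$. Then $I_j$ is unchanged, and $\mu_lI_l$ changes by $\varepsilon(b_ja_l/a_j-b_l)<0$. All item utilities are at most $\lambda$, while $b$ is strictly better off than under the unique item-optimal policy. Thus (ii) fails. $\square$

## B Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\rho$ be the union of the groups' policies, and put $\mu_j^s=\sum_{i\in P_s}\alpha_iw_{ij}$. By Lemma 1,
$$I_j(\rho)=\sum_s\frac{\mu_j^s}{\mu_j}\,\lambda(P_s).$$
If all $\lambda(P_s)$ are equal, then $\rho$ gives every item this common value, which is therefore at most $\lambda(Q)$. In either case $I_j(\rho)\le\lambda(Q)$ for all $j$, and Proposition 1 applies.

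For a diversification, take the groups to be the relabeled copies of $P$. Give each the relabeling of a policy attaining $\pi_1(P)$. $\square$

**Proof of Corollary 1.** (a) Write $\alpha^t=(1-t)\alpha+tu$. By transitivity, $u$ is the average of the images of $\alpha^t$ under the group. For $t'>t$, the distribution $\alpha^{t'}$ is a convex combination of $\alpha^t$ and $u$. It is thus a diversification of $\alpha^t$.

(b) A vector majorized by $\alpha$ is a convex combination of permutations of $\alpha$, so it is a diversification of $\alpha$.

(c) Fix $\alpha<1/2$, put $s=(1-\alpha)/\alpha>1$, and take a policy attaining $\pi_1(\alpha)$. Let $x_r$ and $y_r$ be the probabilities that the minority and majority types receive their respective $r$th favorite items. Since every item has utility $\lambda$,
$$x_r\le\bar x_r:=\lambda\Big(1+\frac{s\,v_{n+1-r}}{v_r}\Big),\qquad y_r\le\bar y_r:=\lambda\Big(1+\frac{v_{n+1-r}}{s\,v_r}\Big).$$
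Each bound is attained if the other type never receives the item. By (2), if a type receives $l$ and prefers $j$, then the other type never receives $j$. So the partial sums of $x$ and $y$ are those of $\bar x$ and $\bar y$, truncated at $1$. As $\bar x_r>\bar y_r$, each partial sum of $x$ is at least that of $y$.

If $y_1=1$, the majority never receives the minority's favorite item. Then $x_1=\bar x_1>\bar y_1\ge1$, which is impossible. Hence $y_1=\bar y_1<1$ and $x_1>y_1$. The minority is therefore strictly better off than the majority.

Any $\alpha'\in(\alpha,1/2]$ is a mixture of $\alpha$ and $1-\alpha$ with positive coefficients. In this mixture, each type contains a positive mass of users who were in the minority of their group. Apply Theorem 1 and average within types. Both types then have utility strictly above $1-\pi_1(\alpha)$. The claim on $[1/2,1)$ follows by symmetry. $\square$

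## C Proofs of Theorems 2 and 3

### C.1 Main proofs

We need the following inequality, proved in Appendix C.2.

**Lemma 2.** *In a normalized population with $K$ types, let $\tau=\gamma\lambda$. Suppose that some policy has $I_j\ge\tau$ for all $j$ and $U_k\ge U>\tau S$ for all $k$. Then*
$$U\,(1-\tau S/U)^K\le1-\gamma.$$

**Proof of Theorem 2(a).** Let $\rho$ attain $p=\pi_\gamma$, and put $\tau=\gamma\lambda$ and $U=1-p$. Since $w_{kj}\le h_j\le1$,
$$p\ge\sum_k\alpha_k(1-U_k)=\sum_{k,j}\alpha_k\rho_{kj}w_{kj}\Big(\frac1{w_{kj}}-1\Big)\ge\sum_j\mu_jI_j\Big(\frac1{h_j}-1\Big)\ge\tau R.\tag{5}$$
If $p\ge\delta$, then $p\ge\varphi_K$. Otherwise $\delta>0$, and (5) gives $\tau S\le p(1-\delta)/\delta$. Thus $U-\tau S\ge1-p/\delta>0$, and Lemma 2 yields
$$1-\gamma\ge\frac{(U-\tau S)^K}{U^{K-1}}\ge F(p).$$
Hence $p\ge\varphi_K$. The second bound is trivial for $\delta=0$, and otherwise follows from $(1-\varphi_K/\delta)^K\le F(\varphi_K)=1-\gamma$. $\square$

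**Proof of Theorem 2(b).** First let $\delta=B/(A+B)$ for positive integers $A,B$, and fix $\gamma'\in(\gamma,1)$. Put
$$p=\varphi_K(\gamma',\delta),\qquad U=1-p,\qquad\kappa=\frac{1-p/\delta}{U}\in(0,1),\qquad\tau=\frac pB.$$
Then $U\kappa^K=1-\gamma'$ and $\tau A=U(1-\kappa)$.

*The population.* For each $i\in\{1,\dots,K\}$, create a class of items consisting of:

- $A$ *popular* items, worth $\varepsilon^{(i-k)\bmod K}$ to type $k$, with the exponent in $\{0,\dots,K-1\}$;
- $B$ *niche* items, worth $\varepsilon$ to type $i$ and $\varepsilon^{K+1}$ to the other types.

The types are symmetric under cyclic shifts of the classes. As $\varepsilon\to0$, we have $S\to A$ and $R\to B$ for any distribution of types. So the deficit tends to $\delta$.

Let $\sigma_1=\kappa^{K-1}$ and $\sigma_k=(1-\kappa)\kappa^{K-k}$ for $k\ge2$, so that $\sum_{k\le i}\sigma_k=\kappa^{K-i}$. Give type $k$ a mass proportional to $\sigma_k\varepsilon^k$.

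In a popular item of class $i$, the share of type $k$ tends to $\sigma_k/\kappa^{K-i}$ if $k\le i$, and to $0$ otherwise. In particular, the limiting share of type $i$ is at least $1-\kappa$. In a niche item of class $i$, the share of type $i$ tends to $1$.

*The item optimum.* In (3), take $\xi_j=\kappa^{K-i}$ for popular items of class $i$, and $\xi_j=\sigma_i$ for niche items of class $i$. The right side tends to $\sum_k\sigma_k=1$. Moreover,
$$\tau\sum_j\xi_j=\tau A\,\frac{1-\kappa^K}{1-\kappa}+\tau B=U(1-\kappa^K)+p=\gamma'.$$
Hence $\limsup\gamma\lambda\le\tau\gamma/\gamma'<\tau$.

*A feasible policy.* Give type $k$ each niche item of class $k$ with probability $\tau$, and each popular item of class $k$ with probability $U/A$. These probabilities sum to $1$. Every item has limiting utility at least $\tau$, and every user has utility at least $U$. Thus $\pi_\gamma\le\varphi_K(\gamma',\delta)$ for small $\varepsilon$.

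The function $\varphi_K$ is continuous on $(0,1)^2$. Let $\gamma'\downarrow\gamma$, approximate a general $\delta$ by rationals, and choose $\varepsilon$ small enough at each step. Part (a) supplies the matching lower limit. $\square$

**Proof of Theorem 3.**

*Part 1: the balanced population.* All types have the same largest entry, so normalization does not change their distribution. The vector $h$ is invariant under the group. Hence $\sum_jw_{kj}=S$ and $N:=\sum_jw_{kj}/h_j$ do not depend on $k$. Every distribution with full support therefore has $R=N-S$ and deficit $\delta=1-S/N$.

Let $n_j$ be the number of types with $w_{kj}=h_j$, and set
$$\rho_{kj}=\mathbf 1[w_{kj}=h_j]\,\frac{\sum_iw_{ij}}{N\,n_jh_j}.$$
By symmetry, $\sum_j\rho_{kj}$ and $\sum_j\rho_{kj}w_{kj}$ do not depend on $k$. Summing over $k$ shows that they equal $1$ and $S/N$. So $\rho$ is a policy with $U_k=1-\delta$, and in the balanced population it gives $I_j=1/N$ for all $j$. Taking $c_j=1/h_j$ in (1) gives $\lambda(u)\le1/N$, so $\lambda(u)=1/N$.

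Follow $\rho$ with probability $\gamma$, and otherwise recommend a favorite item. This shows $\pi_\gamma(u)\le\gamma\delta$. Inequality (5) gives $\pi_\gamma(u)\ge\gamma R/N=\gamma\delta$.

*Part 2: the comparison.* For $\alpha$ with full support, Theorem 2(a) gives
$$\pi_\gamma(\alpha)\ge\delta\big(1-(1-\gamma)^{1/K}\big)=\pi_\gamma(u)/C_K(\gamma).$$
If some types are absent, then $S$ is unchanged and each $h_j$ can only decrease. The deficit is then at least $\delta$ and there are fewer types, so the same bound holds.

*Part 3: optimality.* If $K=1$ or $\gamma=1$, the constant is $1$, and taking $\alpha=u$ with $\delta>0$ shows that it is optimal. Otherwise, the equation defining $\varphi_K$ gives $\varphi_K(\gamma,\delta)/\delta\to1-(1-\gamma)^{1/K}$ as $\delta\to0$. Optimality follows from Theorem 2(b) and Part 1.

*Part 4: the mirror model.* Let $\gamma<1$ and $\kappa=\sqrt{1-\gamma}$. Take an integer $A$ large enough that $\tau:=(1-\kappa)/A\le\kappa$. Put $n=2A+1$, $v_{A+1}=1/2$, and
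$$v_j=1-(j-1)\varepsilon,\qquad v_{n+1-j}=\varepsilon(1+j\varepsilon)\qquad(1\le j\le A).$$
For small $\varepsilon$, the vector $v$ is strictly decreasing. Give $v$ mass $(1-\kappa)\varepsilon$ and its reverse mass $\kappa$. The share of the first type tends to $1-\kappa$ in the first $A$ items, and to $0$ in the others.

Apply (3) with $\xi_j=1$ for $j\le A$ and $\xi_j=\kappa$ for $j>A$. The right side tends to $1$, so
$$\limsup\gamma\lambda\le\frac{1-\kappa^2}{A+\kappa(A+1)}<\tau.$$
Recommend the first $A$ items uniformly to the first type. Give the second type the middle item with probability $\tau$, and each of the last $A$ items with probability $(1-\tau)/A\ge\tau$. Every item has limiting utility at least $\tau$, so this policy is feasible for small $\varepsilon$.

The losses of the two types tend to $0$ and $\tau/2$. Also $S\to A+\frac12$ and $N\to A+1$, so $\delta\to1/(2A+2)$. Therefore
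$$\liminf_{\varepsilon\to0}\frac{\pi_\gamma(u)}{\pi_\gamma(\alpha)}\ge\frac{\gamma}{(A+1)\tau}=(1+\kappa)\frac A{A+1}.$$
Let $A\to\infty$. $\square$

### C.2 Supporting lemma proof

**Proof of Lemma 2.** Put $\kappa=1-\tau S/U\in(0,1)$. Take $c$ and $M_k$ from Lemma 1, and order the types so that $M_1\le\dots\le M_K$. Define
$$z_k=\min_{l\ge k}\kappa^{l-1}M_l,\qquad d_j=\min_i\Big(\frac{M_i}{w_{ij}}-z_i\Big).$$
The sequence $z_k$ is nondecreasing, and $0<z_k\le\kappa^{k-1}M_k\le M_k$. Since $w_{ij}\le1$, we have $d_j\ge0$.

*Part 1: reduction to one type.* By definition, $M_k\ge(d_j+z_k)w_{kj}$ for all $k,j$. Multiply by $\alpha_k\rho_{kj}$, where $\rho$ is the given policy, and sum:
$$\sum_k\alpha_kM_k\ge\tau\sum_jd_j\mu_j+U\sum_k\alpha_kz_k.$$
By (1), $\gamma\sum_k\alpha_kM_k=\tau\sum_jc_j\mu_j$. Subtracting gives
$$(1-\gamma)\sum_k\alpha_kM_k\ge\sum_k\alpha_k\Big[Uz_k-\tau\sum_j(c_j-d_j)w_{kj}\Big].\tag{6}$$
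It suffices to show that the $k$th bracket is at least $U\kappa^KM_k$.

*Part 2: a bound for each item.* Fix $k$, and choose $l\ge k$ with $z_k=\kappa^{l-1}M_l$. Then $z_k\le z_l\le\kappa^{l-1}M_l$, so $z_l=z_k$.

For an item $j$, let $i$ attain the minimum defining $d_j$, and put $e=c_jw_{ij}/M_i\le1$. Since $M_i/w_{ij}\ge z_i$,
$$c_j-d_j=z_i-(1-e)\frac{M_i}{w_{ij}}\le e\,z_i.$$

- If $i\le l$, then $z_i\le z_l=z_k$, so $(c_j-d_j)w_{kj}\le z_kw_{kj}$.
- If $i>l$, then $c_jw_{kj}\le M_k$ gives
$$(c_j-d_j)w_{kj}\le\frac{z_i}{M_i}\,w_{ij}\,c_jw_{kj}\le\kappa^{i-1}M_kw_{ij}.$$

*Part 3: summation.* Each type's utilities sum to at most $S$, and $\tau S=U(1-\kappa)$. Hence
$$\tau\sum_j(c_j-d_j)w_{kj}\le\tau S\Big(z_k+M_k\sum_{i=l+1}^K\kappa^{i-1}\Big)=U(1-\kappa)z_k+UM_k(\kappa^l-\kappa^K).$$
Using $\kappa z_k=\kappa^lM_l$, the $k$th bracket in (6) is at least
$$U\big(\kappa^l(M_l-M_k)+\kappa^KM_k\big)\ge U\kappa^KM_k.\qquad\square$$

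## D Proof of the claims in Example 1

Here $b=(\varepsilon^2,\varepsilon^2,1,\dots,1,\varepsilon,1)$, so the ratios $a_j/b_j$ are $\varepsilon^{-2},\varepsilon^{-1},1,\dots,1,\varepsilon,\varepsilon^2$. Consider any item-optimal policy. Since $\lambda\ge1/n$, type $b$ must receive every item in which the share of $a$ is below $1/n$. By Lemma 1, $c_j$ is proportional to $1/b_j$ on these items.

*Case $t=\varepsilon^3$.* All shares of $a$ tend to $0$. So $c_j$ is proportional to $1/b_j$ on all items, and $a$ receives only item $1$, giving $U_a=1$. The equations $I_j=\lambda$ show that each probability of $b$ is $\lambda+o(1)$, and hence tends to $1/n$. Thus $U_b\to1-3/n$.

*Case $t=\varepsilon/n$.* The share of $a$ tends to $1$ in item $1$, equals $1/(n+1)$ in item $2$, and tends to $0$ elsewhere. So $c_j$ is proportional to $1/b_j$ for $j\ge2$, and $a$ receives only items $1$ and $2$. Type $b$ alone supplies the other $n-2$ items, which forces $\lambda\le1/(n-2)$. Since $I_1=\lambda$, type $a$ receives item $1$ with probability at most $\lambda+o(1)$. Thus $U_a\le1/(n-2)+o(1)$.

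*Case $t=1$.* We have $S\to n-3$ and $N\to n-2$. Theorem 3 gives $\pi_1=1-S/N\to1/(n-2)$. $\square$
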